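# ON THE NECESSITY OF THE CARTESIAN $P_0$-PROPERTY FOR SCALE-INVARIANT NONSINGULARITY OF REGULARIZED CHKS NEWTON MATRICES OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing algorithms based on a regularized Chen-Harker-Kanzow-Smale (CHKS) function have nonsingular Newton matrices when the underlying mapping has the Cartesian $P_0$-property. We ask whether this property is necessary, if nonsingularity is required at every point, for every smoothing parameter in $(0,1/2)$, and under every scaling of the problem by a cone automorphism. We prove that it is necessary exactly when the cone is a product of half-lines and second-order cones. For a general symmetric cone, we determine how far a linear mapping meeting this requirement can be from the property: the largest possible dimension of a subspace of violating vectors is the number of irreducible factors of rank at least three. If nonsingularity must survive $k\ge1$ rounds of scaling and regularization, this dimension is the number of factors of rank greater than $2^k$. Consequently, the Cartesian $P_0$-matrices form the largest class that has nonsingular CHKS Newton matrices and is closed under both operations. A three-dimensional example shows that arbitrarily small regularization can create singular Newton matrices even without scaling.

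**Key words:** *symmetric cone complementarity problem, regularized smoothing function, Cartesian $P_0$-property, Newton matrix, cone automorphism*

**Mathematics Subject Classification:** *90C33, 65K05, 17C20*

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ be a product of simple Euclidean Jordan algebras of ranks $r_1,\dots,r_m$, with unit $e$ and cone of squares $\mathcal K$. Given a continuously differentiable $F:\mathcal J\to\mathcal J$, the symmetric cone complementarity problem asks for $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad y=F(x),\quad \langle x,y\rangle=0. \tag{1.1}$$

Many smoothing algorithms for (1.1) start from the CHKS function

$$\varphi(\mu,x,y)=x+y-\sqrt{(x-y)^2+4\mu^2e}$$

and add a regularization. One choice is Tikhonov regularization, which replaces $F(x)$ by $F(x)+tx$ (e.g., [6,10]). Another is the two-sided substitution $(x,y)\mapsto(x+ty,y+tx)$, used by Huang and Ni [8] and by Lu and Huang [12]. Tang, Zhou and Fang [15] introduced the function

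$$\phi(\mu,x,y)=x+y-\sqrt{(1-2\mu)^2(x-y)^2+4\mu^2e},$$

which is of the second kind, since for $0<\mu<1/2$

$$\phi(\mu,x,y)=\varphi\big(\mu,(1-\mu)(x+ty),(1-\mu)(y+tx)\big),\qquad t=\frac{\mu}{1-\mu}\in(0,1). \tag{1.2}$$

Their algorithm applies Newton's method to $\ln(1+\mu)=0$ together with

$$\Phi_\mu(x,y):=\begin{pmatrix}F(x)-y\\ \phi(\mu,x,y)\end{pmatrix}=0. \tag{1.3}$$

Its linear system is nonsingular exactly when $D\Phi_\mu(x,y)$ is. We call $D\Phi_\mu(x,y)$ a *Newton matrix*, and speak of a *CHKS Newton matrix* when $\phi$ is replaced by $\varphi$.

By [15, Lemma 4.4], all Newton matrices are nonsingular if $F$ has the *Cartesian $P_0$-property*: whenever $x\ne x'$, some index $i$ satisfies $x_i\ne x_i'$ and $\langle x_i-x_i',F_i(x)-F_i(x')\rangle\ge0$. On the nonnegative orthant this kind of hypothesis is known to be exact, because $M+D$ is nonsingular for all positive diagonal $D$ if and only if $M$ is a $P_0$-matrix (see [9]). On an irreducible cone, however, it is just monotonicity, and weaker hypotheses are useful there. Chua and Yi [1] developed a continuation method for a class of non-monotone problems. Yang and Yuan [16] characterized global unique solvability of linear problems over a second-order cone. Gowda and Sznajder [5] studied the behavior of $P$-type and uniqueness properties under cone automorphisms. We know of no converse to [15, Lemma 4.4] on a non-polyhedral cone.

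An automorphism $g$ of $\mathcal K$ turns (1.1) into an equivalent problem with the *scaled* mapping $F^g(x):=g^*F(gx)$, and the Cartesian $P_0$-property is unaffected. This suggests a question. *Can any weaker hypothesis that is also unaffected by scaling keep the regularized Newton matrices nonsingular? If so, how much weaker can it be?* We use the following measure.

**Definition 1.1.** Let $M:\mathcal J\to\mathcal J$ be linear. A vector $x\neq0$ is *violating* if $\langle x_i,(Mx)_i\rangle<0$ whenever $x_i\ne0$. The *defect* $\nu(M)$ is the largest dimension of a subspace whose nonzero vectors are all violating.

Thus $\nu(M)=0$ is the Cartesian $P_0$-property. For $m=1$, $\nu(M)$ is the number of negative eigenvalues of $M+M^*$.

In this paper we show that the answer depends only on the ranks. If the Newton matrices are nonsingular for all scalings and all $\mu\in(0,1/2)$, then the defect is at most the number of indices with $r_i\ge3$, and this bound is attained. In particular, the Cartesian $P_0$-property is necessary for second-order cone problems, including nonlinear ones. On a semidefinite cone of order at least three, one negative eigenvalue of $M+M^*$ can occur, but two cannot. This rigidity comes from the regularization: for the plain CHKS function the defect can be proportional to the dimension. More generally, after $k\ge1$ rounds of scaling and two-sided regularization the largest defect is the number of indices with $r_i>2^k$. For Tikhonov regularization it is the number of indices with $r_i\ge2$, for every $k\geq 1$.

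Sect. 2 collects the algebraic tools. Sect. 3 expresses singularity in terms of pairs of vectors, and Sect. 4 studies such pairs in a simple algebra. The main theorems are proved in Sect. 5. Examples and conclusions follow in Sects. 6 and 7.

We write $x\succeq y$ and $x\succ y$ for $x-y\in\mathcal K$ and $x-y\in\operatorname{int}\mathcal K$, and $g^{-*}$ for the inverse of the adjoint $g^*$. We take $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$. Multiplying this product by a positive constant on each factor changes none of the theorems.

## 2 Some Preliminaries

The following standard facts can be found in [2]. Let $P(w)=2L_w^2-L_{w^2}$, where $L_wx=w\circ x$. Let $G$ be the identity component of the automorphism group of $\mathcal K$; all scalings below are taken from $G$. This group acts factor by factor, is closed under adjoints, and is transitive on $\operatorname{int}\mathcal K$. For $w\succ0$, the operator $P(w)$ is positive definite and belongs to $G$. For $g\in G$,

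$$P(gx)=gP(x)g^*,\qquad (gx)^{-1}=g^{-*}x^{-1},\qquad \mathrm{Det}(gx)=\mathrm{Det}(ge)\,\mathrm{Det}(x). \tag{2.1}$$

The derivative of $x\mapsto x^{-1}$ is $-P(x^{-1})$. If $s^2=e$, then $P(s)$ is an involutive automorphism of the algebra. The primitive idempotents $f$ generate the extreme rays of $\mathcal K$, and $P(f)x=\langle f,x\rangle f$.

For orthogonal idempotents $d_1,\dots,d_l$ with sum $e$, the space $\mathcal J$ is the orthogonal sum of the Peirce spaces

$$\mathcal J(d_i)=\{x:d_i\circ x=x\},\qquad \mathcal J(d_i,d_j)=\{x:d_i\circ x=d_j\circ x=x/2\}\quad(i<j).$$

If $w=\sum w_id_i$, then $L_w$ acts on these spaces as $w_i$ and $(w_i+w_j)/2$, and $P(w)$ acts as $w_i^2$ and $w_iw_j$.

For the rest of this section, $\mathcal J$ is simple of rank $r$. Then each nonzero $\mathcal J(d)$ is simple, and its primitive idempotents form a connected set. By Hirzebruch's min-max theorem [7], the ordered eigenvalues are monotone with respect to $\preceq$.

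If $r=2$, then $\mathcal J=\mathbb Re\oplus W$, where $W$ is the space of traceless elements and $\dim W\ge2$. We have $\omega\circ\omega'=\frac12\langle\omega,\omega'\rangle e$ on $W$. The primitive idempotents are the elements $(e+\omega)/2$ with $\omega\in W$ and $\omega^2=e$. With $\hat y=\mathrm{Tr}(y)e-y$,

$$\mathrm{Det}(y+h)=\mathrm{Det}(y)+\langle\hat y,h\rangle+\mathrm{Det}(h). \tag{2.2}$$

Let $\iota(x)$ denote the number of nonnegative eigenvalues of $x$.

**Lemma 2.1.** (i) *If $f$ is a primitive idempotent, then $\mathrm{Det}(x+sf)$ is affine in $s$. A linear combination of $l$ primitive idempotents has at most $l$ nonzero eigenvalues.*

(ii) *$\iota(gx)=\iota(x)$ for $g\in G$, and $\iota(x+y)\le\iota(x)+\iota(y)$.*

(iii) *Let $d$ be an idempotent of rank $l\ge1$. As $f$ runs over the primitive idempotents of $\mathcal J(d)$, the values $\langle f,y\rangle$ form an interval containing $\langle d,y\rangle/l$.*

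*Proof.* (i) For $x\succ0$ we have $\mathrm{Det}(x+sf)=\mathrm{Det}(x)\mathrm{Det}(e+sP(x^{-1/2})f)$, and $P(x^{-1/2})f$ is a multiple of a primitive idempotent. This proves the first claim on an open set of $x$, hence for all $x$. The homogeneous polynomial $\mathrm{Det}(\epsilon e+\sum_{j\le l}s_jf_j)$ therefore has degree at most $l$ in $(s_1,\dots,s_l)$. So it is divisible by $\epsilon^{r-l}$ when $l<r$.

(ii) By (i), $G$ preserves the number of nonzero eigenvalues. Since $G$ is connected, it preserves their signs. For small $\epsilon>0$, the element $z=(x+\epsilon e)_++(y+\epsilon e)_+$ is a combination of $\iota(x)+\iota(y)$ primitive idempotents, and $x+y\preceq z-2\epsilon e$. Now apply (i) and the monotonicity of eigenvalues.

(iii) Use connectedness, and average over a Jordan frame of $\mathcal J(d)$. □

The group $G$ acts on pairs by $g\cdot(x,y)=(gx,g^{-*}y)$. Pairs in one orbit are called *equivalent*. If $x$ is invertible, the *roots* of $(x,y)$ are the $r$ zeros of $\lambda\mapsto\mathrm{Det}(y-\lambda x^{-1})$. By (2.1), equivalent pairs have the same roots. For symmetric matrices $X,Y$, the roots are the eigenvalues of $XY$. For $r=2$, (2.2) shows that they are the zeros of

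$$\lambda^2-\langle x,y\rangle\lambda+\mathrm{Det}(x)\mathrm{Det}(y). \tag{2.3}$$

The next lemma is classical for matrix pairs (see [11]).

**Lemma 2.2.** *Suppose that $x$ is invertible and $(x,y)$ has distinct nonzero real roots $\lambda_1,\dots,\lambda_r$. Then $(x,y)$ is equivalent to $(\sum\sigma_jc_j,\sum\sigma_j\lambda_jc_j)$ for a Jordan frame $\{c_j\}$ and signs $\sigma_j=\pm1$.*

*Proof.* The map $z\mapsto\mathrm{Det}(z)z^{-1}$ extends to a polynomial map of degree $r-1$. By the spectral theorem, its value at a singular element is a multiple of a primitive idempotent. Hence partial fractions give

$$(y-\lambda x^{-1})^{-1}=\sum_{j=1}^r\frac{s_jf_j}{\lambda_j-\lambda}$$

with real $s_j$ and primitive idempotents $f_j$. Letting $\lambda\to\infty$ and setting $\lambda=0$, we obtain $x=\sum s_jf_j$ and $y^{-1}=\sum s_jf_j/\lambda_j$. No $s_j$ vanishes, by Lemma 2.1(i).

The element $p=\sum|s_j|f_j$ lies in $\operatorname{int}\mathcal K$. Otherwise some primitive idempotent $c$ would be orthogonal to every $f_j$, giving $c\circ x=0$, although $x$ is invertible. Put $g=P(p^{-1/2})$ and write $g(|s_j|f_j)=\alpha_jc_j$ with $c_j$ primitive. Then $\sum\alpha_jc_j=e$. By Lemma 2.1(i), $e-\alpha_jc_j$ is singular, so $\alpha_j=1$. Consequently $\sum_{l\ne j}\langle c_l,c_j\rangle=0$, and the $c_j$ form a Jordan frame. The result follows from (2.1), with $\sigma_j=\operatorname{sign}s_j$. □

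## 3 The Regularized Newton Matrices

We return to a general product $\mathcal J$, with the same action of $G$ on pairs. A pair $(x,y)$ is called *aligned* if $y=P(w)x$ for some $w\succ0$. This property is $G$-invariant by (2.1). Applying $P(w^{1/2})$ shows that the aligned pairs are exactly those equivalent to a pair $(h,h)$.

**Lemma 3.1.** *Let $F(x)=Mx+q$, $0<\mu<1/2$ and $t=\mu/(1-\mu)$. The following are equivalent.*

(a) *Some Newton matrix $D\Phi_\mu(x,y)$ is singular.*

(b) *The pair $(\xi+tM\xi,\,-M\xi-t\xi)$ is aligned for some $\xi\ne0$.*

(c) *For some $q$, the system (1.3) has more than one solution.*

*The same equivalences hold for the CHKS function, with any $\mu>0$ and $t=0$.*

*Proof.* Given $(a,b)$, put $p=\frac12\big(a-b+\sqrt{(a-b)^2+4\mu^2e}\big)\succ0$. Then $a-b=p-\mu^2p^{-1}$, so $(a,b)=(p+h,\mu^2p^{-1}+h)$ for some $h$. For all $p\succ0$ and all $h$,

$$\varphi(\mu,p+h,\mu^2p^{-1}+h)=2h. \tag{3.1}$$

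Hence the derivative of $\varphi(\mu,\cdot,\cdot)$ at $(a,b)$ is onto, and its kernel is $\{(\eta,-P(\mu p^{-1})\eta):\eta\in\mathcal J\}$. As $a-b$ varies, $\mu p^{-1}$ runs over $\operatorname{int}\mathcal K$. The substitution in (1.2) is invertible, so (a) and (b) are equivalent.

By (3.1), the zeros of $\varphi(\mu,\cdot,\cdot)$ are the pairs $(p,\mu^2p^{-1})$ with $p\succ0$. By (1.2), the equivalence of (b) and (c) will follow once we show that the pairs

$$\big(p-p',\ \mu^2(p'^{-1}-p^{-1})\big),\qquad p,p'\succ0, \tag{3.2}$$

are exactly the aligned pairs. Both sets are $G$-invariant. If $p'=e$, then (3.2) is aligned with $w=\mu p^{-1/2}$. Conversely, $(h,h)$ arises from $p,p'=\frac12(\sqrt{h^2+4\mu^2e}\pm h)$. □

Thus two-sided regularization acts on $M$ as the transformation

$$R_t(M):=(M+tI)(I+tM)^{-1}.$$

The function of [8] leads to the same transformation, with $t=\mu$.

**Definition 3.2.** Let $\mathcal N_0$ be the set of $M$ such that $M+P(w)$ is nonsingular for all $w\succ0$. Let $\mathcal N_{k+1}$ be the set of $M$ such that $R_t(g^*Mg)$ exists and belongs to $\mathcal N_k$ for all $g\in G$ and $t\in(0,1)$.

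By Lemma 3.1, $\mathcal N_0$ consists of the matrices whose CHKS Newton matrices are all nonsingular. The class $\mathcal N_k$ consists of those for which this survives $k$ rounds of scaling and regularization. To study it, put $\Gamma(M)=\{(x,-Mx):x\in\mathcal J\}$ and

$$T_{u,v}(x,y)=\big(x-P(u)y,\ y-P(v)x\big).$$

For $0<t<1$, we call $T_{u,v}$ a *$t$-step*, or a *proper step*, if $u\succ0$ and $v=tu^{-1}$. We call it a *$0$-step* if $u,v\in\mathcal K$ and $\langle u,v\rangle=0$.

Conjugation by $g\in G$ sends $T_{u,v}$ to $T_{gu,g^{-*}v}$, and so preserves each kind of step. In particular, the $t$-steps are exactly the conjugates of the invertible map

$$T_t(x,y)=(x-ty,\ y-tx).$$

Every $0$-step $T_{u,v}$ is the limit, as $t\downarrow0$, of the $t$-steps given by

$$u_t,\,v_t=\tfrac12\Big(\sqrt{(u-v)^2+4te}\pm(u-v)\Big). \tag{3.3}$$

**Lemma 3.3.** (i) *$M\in\mathcal N_k$ if and only if no composition of at most $k$ proper steps sends a nonzero pair of $\Gamma(M)$ to an aligned pair.*

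(ii) *$M\in\mathcal N_1$ if and only if all Newton matrices of $g^*Mg$ are nonsingular for all $g\in G$ and $\mu\in(0,1/2)$.*

(iii) *If a composition of proper steps sends a nonzero pair $(x,-Mx)$ to an aligned pair, then $x$ is violating. Hence Cartesian $P_0$-matrices belong to every $\mathcal N_k$.*

*Proof.* (i) The case $k=0$ is the definition. Since

$$I+tg^*Mg=t\,g^*\big(M+t^{-1}P(g^{-*}e)\big)g,$$

all the matrices $R_t(g^*Mg)$ exist if and only if $M\in\mathcal N_0$. In that case $\Gamma(R_t(g^*Mg))=T_t(g^{-1}\cdot\Gamma(M))$. The claim follows by induction and $G$-invariance.

(ii) By Lemma 3.1, the stated condition means that no single proper step aligns a nonzero pair of $\Gamma(M)$. This also excludes nonzero pairs that are already aligned, because $T_t(h,h)=(1-t)(h,h)$. Now use (i).

(iii) Each block $(x_i,y_i)$ of an aligned pair is zero or satisfies $\langle x_i,y_i\rangle>0$. This property is $G$-invariant. It passes from $T_t(x,y)$ to $(x,y)$, since $T_t$ is invertible on each block and

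$$\langle x_i-ty_i,\,y_i-tx_i\rangle=(1+t^2)\langle x_i,y_i\rangle-t\|x_i\|^2-t\|y_i\|^2.\qquad\square$$

Part (iii) is essentially the argument of [15, Lemma 4.4]. The next section provides its converse.

## 4 Alignment of Pairs in a Simple Algebra

Throughout this section $\mathcal J$ is simple of rank $r$. Let $\mathcal A_0$ be the set of pairs $(x,y)$ such that $x$ is invertible and the $r$ roots are distinct and positive. These pairs are aligned, by Lemma 2.2. Let $\mathcal A_{k+1}$ be the set of pairs that some $0$-step sends into $\mathcal A_k$, and put

$$\mathcal S=\{(x,y_1+y_2):(x,y_1),(x,y_2)\in\mathcal A_0\}.$$

All these sets are open. They are invariant under $G$ and under multiplication by nonzero scalars, hence under $(x,y)\mapsto(\epsilon x,y)$ for $\epsilon>0$. Using the steps $T_{0,v}$ and $T_{0,0}$, we see that $\mathcal S\subseteq\mathcal A_1$ and $\mathcal A_k\subseteq\mathcal A_{k+1}$.

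A *successor* of a pair is a limit of its images under $0$-steps. By openness, a pair with a successor in $\mathcal A_k$ lies in $\mathcal A_{k+1}$.

Let $d_1,\dots,d_l$ be orthogonal idempotents with sum $e$, and let $x_j,y_j\in\mathcal J(d_j)$. We call $(\sum x_j,\sum y_j)$ the *direct sum* of the *pieces* $(x_j,y_j)$. The rank of a piece is the rank of $d_j$. The roots of a direct sum are those of its pieces, and a direct sum of successors is a successor.

A pair of rank two is *flexible* if $x$ is invertible, $y\notin\mathbb Rx^{-1}$, and at least one of $\mathrm{Det}(x)$, $\mathrm{Det}(y)$ is negative.

**Lemma 4.1.** *Let $(x,y)$ be flexible, and let $\lambda_1,\lambda_2$ be nonzero real numbers with sum $\langle x,y\rangle$. Then some successor of $(x,y)$ has an invertible first component and roots $\lambda_1,\lambda_2$.*

*Proof.* Suppose that $\mathrm{Det}(x)<0$. After scaling, $x$ is traceless and $x^2=e$. The primitive idempotents orthogonal to $x$ span $x^\perp$, and $\hat y\notin\mathbb Rx$. So there is a primitive idempotent $f$ with $\langle f,x\rangle=0\ne\langle f,\hat y\rangle$.

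Arbitrarily close to $f$ there are primitive idempotents $f'$ with $\langle f',x\rangle$ of either sign. Since $P(sf')x=s^2\langle f',x\rangle f'$, the pair $(x,y+\alpha f)$ is a successor for every real $\alpha$. Its inner product is $\langle x,y\rangle$, while $\mathrm{Det}(y+\alpha f)$ takes every real value by (2.2). The claim follows from (2.3).

If $\mathrm{Det}(y)<0$, exchange the roles of $x$ and $y$. The new first component is invertible because $\lambda_1\lambda_2\ne0$. □

We call a pair *split* if its first component is invertible and it is a direct sum of rank-one pieces and flexible pieces. The next proof uses minimal vectors of a group orbit, an idea of Kempf and Ness developed for real groups by Richardson and Slodowy [14].

**Lemma 4.2.** *If $x$ is invertible, then the closure of the orbit of $(x,y)$ contains a split pair.*

*Proof.* Choose $\theta\in\mathbb R$ such that $y+\theta x^{-1}$ is invertible. Let $(a,b)$ minimize $\|a\|^2+\|b\|^2$ on the orbit closure of $(x,y+\theta x^{-1})$. The product of the two determinants is constant on this set, so $a$ and $b$ are invertible. By (2.1), $(a,b-\theta a^{-1})$ lies in the orbit closure of $(x,y)$. We show that it is split.

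Differentiating along $\exp(sL_h)=P(\exp(sh/2))$ gives $\langle h,a^2-b^2\rangle=0$ for all $h$. Thus $p=(a+b)/2$ and $z=(a-b)/2$ satisfy $p\circ z=0$. Let $d_\lambda$ be the spectral idempotent of $p$ for $\lambda$, taken to be zero if $\lambda$ is not an eigenvalue. Then

$$z\in\ker L_p=\mathcal J(d_0)\oplus\bigoplus_{\lambda>0}\mathcal J(d_\lambda,d_{-\lambda}).$$

So $(a,b)$ is a direct sum of pairs in $\mathcal J(d_0)$ and in the algebras $\mathcal J(d_\lambda+d_{-\lambda})$, and we treat these separately. In the first, $p=0$, and the spectral decomposition of $z$ gives rank-one pieces.

In $\mathcal J(d_\lambda+d_{-\lambda})$ we have $p=\lambda s$ with $s=d_\lambda-d_{-\lambda}$, and the automorphism $P(s)$ sends $z$ to $-z$. Take a spectral decomposition $z_+=\sum\zeta_jf_j$ with $\zeta_j>0$, and put $f_j'=P(s)f_j$. Then all the $f_j,f_j'$ are mutually orthogonal, and $z=\sum\zeta_j(f_j-f_j')$.

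Each idempotent $f_j+f_j'$ is fixed by $P(s)$. It is therefore the sum of an idempotent in $\mathcal J(d_\lambda)$ and one in $\mathcal J(d_{-\lambda})$, and these are mutually orthogonal for different $j$. Hence $s$, like $z$, decomposes along the algebras $\mathcal J(f_j+f_j')$ and the algebra of the remaining idempotent. In the latter $z=0$, which again gives rank-one pieces.

In $\mathcal J(f_j+f_j')$, the components $p_j,z_j$ are nonzero, $z_j$ is traceless, and $p_j\circ z_j=0$. It follows that $p_j$ is traceless and orthogonal to $z_j$. So $a_j=p_j+z_j$ and $b_j=p_j-z_j$ are traceless and linearly independent. Since $\mathrm{Det}(a_j)<0$ and $a_j^{-1}\in\mathbb Ra_j$, the piece $(a_j,b_j-\theta a_j^{-1})$ is flexible. □

The following lemma divides the rank in half with one step.

**Lemma 4.3.** *Let $(x,y)$ be split with $\langle x,y\rangle>0$, and let $E\subset\mathbb R$ be a finite set containing $0$. Then some successor has an invertible first component and $r$ distinct real roots outside $E$. Moreover, these roots can be divided into groups of size at most $\lceil r/2\rceil$, each with positive sum.*

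*Proof.* A rank-one piece $(\xi c,\eta c)$ has the root $\xi\eta$. A step $T_{0,sc}$ lowers this root by any desired amount. This settles $r=1$. Let $r\ge2$.

*Case 1: some piece, or the sum of two rank-one pieces, is flexible.* Set this flexible pair aside. Apply Lemma 4.1 to the other flexible pieces and slightly lower the roots of the other rank-one pieces. In this way we obtain $r-2$ distinct real roots outside $E$, while the total inner product stays positive. Divide them into groups of sizes $\lceil r/2\rceil-1$ and $\lfloor r/2\rfloor-1$, and add one root of the reserved pair to each group. By Lemma 4.1, these two roots can be any nonzero numbers with the prescribed sum. An open interval of choices makes both group sums positive, and only finitely many choices must be avoided.

*Case 2: otherwise.* All pieces have the form $(\xi_jc_j,\eta_jc_j)$. After scaling, renumbering and possibly negating the pair, $\xi_j=\pm1$, $\xi_1=1$ and $\eta_1=\tau>0$. Suppose that $\xi_j\eta_j\le0$. The sum of the first and the $j$th pieces has distinct roots and is not flexible, which forces $\xi_j=1$ and $\eta_j=0$. Thus all roots are nonnegative. If all are positive, it suffices to lower them slightly.

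Otherwise we may assume that the first two pieces add up to $(d,\tau c_1)$, where $d=c_1+c_2$. Choose a Jordan frame $\{f,f'\}$ of $\mathcal J(d)$ with $\langle f,c_1\rangle=1/2$. The $0$-step with $u=\sqrt{3/\tau}\,f'$ and $v=\sqrt{\tau\beta}\,f$ gives the pair $(f-\frac12f',\,\tau(c_1-\beta f))$. By (2.3), its roots are $\tau$ times the zeros of

$$\lambda^2-(\tfrac14-\beta)\lambda+\tfrac14\beta.$$

They are distinct and positive for small $\beta>0$. A given positive number is a root for at most one $\beta$, so we can avoid $E$. Put these two roots in different groups of sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$, and lower the remaining roots by suitable sufficiently small amounts. □

**Lemma 4.4.** *Let $k\ge1$ and $r\le2^k$. If $x$ is invertible and $\langle x,y\rangle>0$, then $(x,y)\in\mathcal A_k$.*

*Proof.* The set $\mathcal A_k$ is open and $G$-invariant, so by Lemma 4.2 we may assume that the pair is split. Take the successor given by Lemma 4.3. By Lemma 2.2, it is equivalent to a direct sum of split pairs, each with rank at most $2^{k-1}$ and positive inner product. Apply Lemma 4.3 to these pairs one after another, including in $E$ the roots already produced in this round. Then apply Lemma 2.2 again, and continue. After $k$ rounds in all, the roots are distinct and every group has one element. The last pair therefore lies in $\mathcal A_0$. □

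We next show that one step suffices in every rank if $x$ has as many positive as negative eigenvalues. The model is the fact that a matrix of positive trace is similar to one with positive diagonal (see [3]), and is then a sum of two triangular matrices with positive eigenvalues.

**Lemma 4.5.** *Let $x=d_+-d_-+c$, where $d_+,d_-,c$ are orthogonal idempotents with sum $e$, both $d_\pm$ have rank $l$, and $c$ is zero or primitive. Suppose that $\langle d_+-d_-,y\rangle>0$ if $l\ge1$, and that $\langle c,y\rangle>0$ if $c\ne0$. Then $(x,y)\in\mathcal S$.*

*Proof.* We use induction on $l$. The case $l=0$ is trivial; the zero algebra is allowed here, with determinant $1$. Let $l\ge1$. By Lemma 2.1(iii), there are primitive idempotents $f_\pm\in\mathcal J(d_\pm)$ with $\langle f_\pm,y\rangle=\langle d_\pm,y\rangle/l$. Put

$$\omega=f_+-f_-,\qquad d=f_++f_-,\qquad c_3=e-d,\qquad x'=x-\omega,\qquad y'=P(c_3)y.$$

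The pair $(x',y')$ satisfies the hypotheses in $\mathcal J(c_3)$. Hence $y'=y_1'+y_2'$, where each polynomial $p_j(\lambda)=\mathrm{Det}_{\mathcal J(c_3)}(y_j'-\lambda x')$ has $r-2$ distinct positive zeros.

Choose a traceless $\omega'\in\mathcal J(d)$, orthogonal to $\omega$, with $\omega'^2=d$ and $P(d)y\in\operatorname{span}\{d,\omega,\omega'\}$. Put $c_1=(d+\omega')/2$ and $c_2=(d-\omega')/2$. Then $\omega\in\mathcal J(c_1,c_2)$, and

$$y=\tau\omega+y'+z_1+z_2,\qquad \tau=\tfrac12\langle\omega,y\rangle>0,\qquad z_j\in\mathbb Rc_j\oplus\mathcal J(c_j,c_3).$$

Write $\tau=\tau_1+\tau_2$ with $\tau_j>0$ and $p_j(\tau_j)\ne0$. Set $y_j=\tau_j\omega+y_j'+z_j$, so that $y=y_1+y_2$.

The operator $P(sc_1+s^{-1}c_2+c_3)$ preserves determinants and fixes $\omega$ and $\mathcal J(c_3)$. It sends $z_1$ to zero as $s\to0$, and $z_2$ to zero as $s\to\infty$. Since $x^{-1}=x$, the roots of $(x,y_j)$ are therefore the zeros of

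$$\mathrm{Det}(y_j-\lambda x)=-(\tau_j-\lambda)^2p_j(\lambda). \tag{4.1}$$

It remains to separate both double roots without changing $y_1+y_2$. Let $h=\epsilon_1c_1+\epsilon_2c_2$. Then

$$y_1+h-\tau_1x=\epsilon_2c_2+(\epsilon_1c_1+z_1+y_1'-\tau_1x'),$$

and the term in parentheses lies in $\mathcal J(c_1+c_3)$. Its determinant in that algebra is affine in $\epsilon_1$. The slope is $p_1(\tau_1)$, as one sees by applying $P(\epsilon_1^{-1/2}c_1+c_3)$ and letting $\epsilon_1\to\infty$. The same argument applies to $y_2-h$. So there are constants $\delta_1,\delta_2$ with

$$\begin{aligned}\mathrm{Det}(y_1+h-\tau_1x)&=p_1(\tau_1)\,\epsilon_2(\epsilon_1+\delta_1),\\ \mathrm{Det}(y_2-h-\tau_2x)&=p_2(\tau_2)\,\epsilon_1(\epsilon_2+\delta_2).\end{aligned}$$

Take small nonzero $\epsilon_1,\epsilon_2$. Give $\epsilon_2$ the sign of $\delta_1$ if $\delta_1\neq0$, and give $\epsilon_1$ the sign of $\delta_2$ if $\delta_2\neq0$. If either $\delta_j$ vanishes, take the two signs equal. Then both $\epsilon_2(\epsilon_1+\delta_1)$ and $\epsilon_1(\epsilon_2+\delta_2)$ are positive.

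The $j$th perturbed polynomial now has the sign of $p_j(\tau_j)$ at $\tau_j$. By (4.1), it has the opposite sign at the ends of a small fixed interval around $\tau_j$. So it has two distinct positive zeros in that interval, and its other $r-2$ simple positive zeros persist. Thus $(x,y_1+h)$ and $(x,y_2-h)$ lie in $\mathcal A_0$. □

We call $x$ *balanced* if it has at most $r/2$ positive and at most $r/2$ negative eigenvalues.

**Lemma 4.6.** *Let $x$ be balanced and $\langle x,y\rangle>0$. Then there is $h$ such that $(x+\epsilon h,y')\in\mathcal S$ for all sufficiently small $\epsilon>0$ and all $y'$ in a fixed neighborhood of $y$.*

*Proof.* Let $x=\sum\lambda_jc_j$ be a spectral decomposition. After renumbering and possibly negating the pair, $\lambda_1>0$ and $\langle c_1,y\rangle>0$. Let $h=\sum_{\lambda_j=0}\pm c_j$, with signs chosen so that $x'=x+\epsilon h=\sum\lambda_j'c_j$ has $\lceil r/2\rceil$ positive and $\lfloor r/2\rfloor$ negative eigenvalues. Scaling by $P(|x'|^{-1/2})$ turns $(x',y')$ into $(d-(e-d),y'')$, where

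$$d=\sum_{\lambda_j'>0}c_j,\qquad \langle c_j,y''\rangle=|\lambda_j'|\langle c_j,y'\rangle.$$

For small $\epsilon$ and $y'$ near $y$, the number $\tau=\langle x',y'\rangle$ is close to $\langle x,y\rangle>0$. If $r$ is even, Lemma 4.5 applies with $c=0$.

If $r$ is odd, then $\lambda_j'=\epsilon$ for some $j$. Thus $\langle c_j,y''\rangle<\tau$, while $\langle c_1,y''\rangle>0$. By Lemma 2.1(iii), some primitive idempotent $c\in\mathcal J(d)$ satisfies $0<\langle c,y''\rangle<\tau$. Lemma 4.5 applies with $d_+=d-c$ and $d_-=e-d$. □

## 5 Necessity of the Cartesian $P_0$-Property

We return to $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$. The first lemma combines the factors. It uses the Borsuk-Ulam theorem as in the usual proof of the ham sandwich theorem.

**Lemma 5.1.** *Let $B\subseteq\{i:r_i\ge2\}$. For each $i$, let $\mathcal U_i\subseteq\mathcal J_i\times\mathcal J_i$ be open and invariant under $(x,y)\mapsto(\epsilon x,y)$ for $\epsilon>0$. For $i\in B$, suppose that $\mathcal U_i$ contains the set $\mathcal S$ of $\mathcal J_i$. For $i\notin B$, suppose that it contains all pairs with $x$ invertible and $\langle x,y\rangle>0$. If $\nu(M)>|B|$, then $\Gamma(M)$ contains a nonzero pair whose $i$th block is zero or lies in $\mathcal U_i$, for every $i$.*

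*Proof.* Take a subspace of dimension $|B|+1$ whose nonzero vectors are violating. The median of the eigenvalues of $x_i$ is an odd continuous function of $x$. By the Borsuk-Ulam theorem, the subspace contains a unit vector $x$ for which these medians vanish for all $i\in B$. The corresponding blocks are balanced.

Put $y=-Mx$, so that $\langle x_i,y_i\rangle>0$ whenever $x_i\ne0$. Perturb each nonzero block by $\epsilon h_i$, where $h_i$ comes from Lemma 4.6 if $i\in B$ and is the unit of $\mathcal J_i$ otherwise. For small $\epsilon>0$, we obtain a nonzero vector $x$ such that

$$(x_i,-(Mx)_i)\in\mathcal U_i\quad\text{whenever }x_i\ne0. \tag{5.1}$$

Among all nonzero vectors satisfying (5.1), choose one with the largest number of nonzero blocks, and again put $y=-Mx$. Suppose that $x_j=0\ne y_j$. A nonzero term $\lambda c$ of the spectral decomposition of $y_j$ has positive inner product with $y_j$, and it is balanced if $r_j\ge2$. Perturbing it as above gives $\xi\ne0$ with $(\xi,y_j)\in\mathcal U_j$. By openness and invariance, replacing $x_j$ by $\epsilon\xi$ preserves (5.1) for small $\epsilon>0$. This contradicts maximality. Hence $x_j=0$ implies $y_j=0$. □

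The second lemma supplies the extremal matrices.

**Lemma 5.2.** *On every simple algebra of rank $r\ge2$ there is a linear map $M$ for which $e$ is violating and every violating vector $x$ satisfies, after a possible change of sign, $x\succ0$ and $\iota(-Mx)\le1$.*

*Proof.* Fix a primitive idempotent $c$. Put $\bar e=e/\sqrt r$, $a=(e-rc)/\sqrt{r(r-1)}$ and $\epsilon=1/(3r)$. The vectors $\bar e$ and $a$ are orthonormal. For $x=\xi\bar e+h$ with $h\perp\bar e$, define

$$Mx=h+\xi a-\big(\langle a,h\rangle+\epsilon^2\xi\big)\bar e.$$

Then $\langle x,Mx\rangle=\|h\|^2-\epsilon^2\xi^2$. So $e$ is violating, and every violating vector is a nonzero multiple of some $x=\bar e+h$ with $\|h\|<\epsilon$. This $x$ lies in $\operatorname{int}\mathcal K$. Moreover $\|Mx-a\|<3\epsilon=1/r$, so $Mx\succeq a-e/r$. Since $a$ has $r-1$ eigenvalues equal to $1/\sqrt{r(r-1)}>1/r$, the element $Mx$ has at least $r-1$ positive eigenvalues. □

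We can now prove the main result.

**Theorem 5.3.** *For every symmetric cone and every $k\ge1$,*

$$\max_{M\in\mathcal N_k}\nu(M)=\#\{i:r_i>2^k\}. \tag{5.2}$$

*If $\nu(M)$ exceeds this number, then for every sufficiently small $t>0$ some composition of $k$ steps, all of them $t$-steps, aligns a nonzero pair of $\Gamma(M)$.*

*Proof.* Let $B=\{i:r_i>2^k\}$, and suppose that $\nu(M)>|B|$. By Lemma 4.4 and the inclusion $\mathcal S\subseteq\mathcal A_k$, Lemma 5.1 applies with $\mathcal U_i$ equal to the set $\mathcal A_k$ of $\mathcal J_i$. It gives a nonzero pair of $\Gamma(M)$ whose nonzero blocks are all sent into $\mathcal A_0$ by $k$ successive $0$-steps. Replace these by the $t$-steps (3.3). Since $\mathcal A_0$ is open, the same conclusion holds for all small $t>0$. The zero blocks remain zero, so the final pair is aligned. This proves the last assertion and, by Lemma 3.3(i), the upper bound in (5.2).

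For the lower bound, let $M$ be block diagonal, with the map of Lemma 5.2 on $\mathcal J_i$ for $i\in B$ and the identity elsewhere. The units of the factors in $B$ span a subspace whose nonzero vectors are violating. Hence $\nu(M)\ge|B|$.

Suppose that at most $k$ proper steps align a nonzero pair $(x,y)\in\Gamma(M)$. By Lemma 3.3(iii), $x$ is violating. So any nonzero block $x_i$ has $i\in B$, and we may assume that $x_i\succ0$ and $\iota(y_i)\le1$. For pairs in $\mathcal J_i$, put

$$\rho(a,b)=\iota(-a)+\iota(b).$$

Then $\rho(x_i,y_i)\le1$. By Lemma 2.1(ii), both $\iota(-a+P(u)b)$ and $\iota(b-P(v)a)$ are at most $\rho(a,b)$ when $u,v\succ0$. So a proper step at most doubles $\rho$, and the final block has $\rho\le2^k<r_i$. But an aligned pair $(a,b)$ has $\rho(a,b)=\iota(-a)+\iota(a)\ge r_i$. This contradiction shows that $M\in\mathcal N_k$. □

The case $k=1$ answers the question of Sect. 1, also for nonlinear mappings.

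**Theorem 5.4.** *Let $\mathcal K$ be a product of half-lines and second-order cones, that is, let $r_i\le2$ for all $i$. For a continuously differentiable $F:\mathcal J\to\mathcal J$, the following are equivalent.*

(a) *$F$ has the Cartesian $P_0$-property.*

(b) *All Newton matrices of $F^g$ are nonsingular for all $g\in G$ and $\mu\in(0,1/2)$.*

(c) *All Newton matrices of $F^g$ are nonsingular for all $g\in G$ and all $\mu$ in some fixed positive sequence tending to zero.*

*On every other symmetric cone, some linear $F$ satisfies* (b) *but not* (a).

*Proof.* The Newton matrix of $F^g$ at $(\xi,\eta)$ depends only on $\mu$, on $g^*DF(g\xi)g$ and on $\xi-\eta$. The last of these is arbitrary for fixed $\xi$. So (b) and (c) are conditions on each Jacobian $DF(x)$ separately.

If $h$ is violating for $DF(x)$, then the points $x$ and $x+\epsilon h$ contradict (a) for small $\epsilon>0$. Hence (a) implies (b), by Lemma 3.3. Clearly (b) implies (c).

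Assume (c). The last assertion of Theorem 5.3 with $k=1$, together with Lemma 3.1, gives $\nu(DF(x))=0$ for all $x$. Let $x\neq x'$, $h=x'-x$ and $I=\{i:h_i\ne0\}$. Define $f:\mathbb R^I\to\mathbb R^I$ by

$$f_i(s)=\Big\langle h_i,\ F_i\Big(x+\sum_{j\in I}s_jh_j\Big)\Big\rangle.$$

Every Jacobian of $f$ is a $P_0$-matrix in the ordinary sense. A continuously differentiable map on $\mathbb R^I$ with this property is a $P_0$-function [13]; this follows from the Gale-Nikaido theorem [4]. Comparing $s=0$ with $s=(1,\dots,1)$ gives $i\in I$ with $\langle h_i,F_i(x')-F_i(x)\rangle\ge0$, which is (a).

The final statement follows from (5.2) with $k=1$ and Lemma 3.3(ii). □

For $F(x)=Mx+q$, Lemma 3.1 shows that (b) is also equivalent to the smoothing system having at most one solution for every $q$, every scaling and every $\mu\in(0,1/2)$.

Although one round does not force the Cartesian $P_0$-property in higher rank, repeated rounds do.

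**Corollary 5.5.** *For $k\ge1$, the class $\mathcal N_k$ equals the class of Cartesian $P_0$-matrices if and only if $2^k\ge\max_i r_i$. On every symmetric cone, the Cartesian $P_0$-matrices form the largest subclass of $\mathcal N_0$ that is closed under $M\mapsto g^*Mg$ $(g\in G)$ and $M\mapsto R_t(M)$ $(0<t<1)$.*

*Proof.* The first statement follows from Theorem 5.3 and Lemma 3.3(iii). For large $k$, the Cartesian $P_0$ class equals both $\mathcal N_k$ and $\mathcal N_{k+1}$, so it is closed under $R_t$. It is plainly closed under scaling. Conversely, any subclass of $\mathcal N_0$ closed under both operations lies in every $\mathcal N_k$, by induction. □

The two-sided form of the regularization is essential here. Let $\mathcal T_k$ be defined like $\mathcal N_k$, with $R_t(M)$ replaced by the Tikhonov regularization $M+tI$. By (2.1), $M\in\mathcal T_k$ means that $M+P(w_0)+\dots+P(w_k)$ is nonsingular for all $w_0,\dots,w_k\succ0$.

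**Theorem 5.6.** *For every symmetric cone and every $k\ge1$, $\ \max_{M\in\mathcal T_k}\nu(M)=\#\{i:r_i\ge2\}$.*

*Proof.* Let $B=\{i:r_i\ge2\}$. If $\nu(M)>|B|$, apply Lemma 5.1 with $\mathcal U_i=\mathcal S$ on every factor; in rank one, $\mathcal S=\{(x,y):xy>0\}$. We obtain $x\ne0$ and $w_0,w_1\succ0$ with $-Mx=P(w_0)x+P(w_1)x$. Since $P(w_1)=kP(w_1/\sqrt k)$, it follows that $M\notin\mathcal T_k$.

Conversely, let $M$ be block diagonal, with the map of Lemma 5.2 for $i\in B$ and the identity elsewhere. Then $\nu(M)\geq|B|$. A nonzero solution of $-Mx=\sum_jP(w_j)x$ would be violating. Up to sign, it would have a block $x_i\succ0$ with $i\in B$ and $\iota(-(Mx)_i)\le1$. But the equation gives $-(Mx)_i\succ0$, a contradiction. Hence $M\in\mathcal T_k$. □

## 6 Examples

### 6.1 Regularization can create singular Newton matrices

**Proposition 6.1.** *Let $\mathcal K=\{x\in\mathbb R^3:x_1\ge\sqrt{x_2^2+x_3^2}\}$ and $F(x)=Mx+q$, where*

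$$M=\begin{pmatrix}2&0&1\\0&-2&-1\\-1&1&-2\end{pmatrix}.$$

*For every $\mu>0$, all CHKS Newton matrices are nonsingular, and the CHKS system has at most one solution for each $q$. For every $\mu\in(0,1/10]$, some Newton matrix of (1.3) is singular, and (1.3) has more than one solution for some $q$.*

*Proof.* Identify $x$ with $X=\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$, where $a=x_1+x_2$, $b=x_1-x_2$ and $c=x_3$. With $\delta=ab-c^2$,

$$M(X)=\begin{pmatrix}2b&-b-2c\\-b-2c&2a+2c\end{pmatrix},\qquad X\,M(X)=2\delta I+Z,\qquad Z=\begin{pmatrix}-bc&2c^2-ab\\-b^2&bc\end{pmatrix},$$

and $Z^2=b^2\delta I$. Suppose that $-M(X)=WXW$ with $W\succ0$ and $X\ne0$. Then $-X\,M(X)=(XW)^2$ is diagonalizable over $\mathbb R$ and has positive trace. So $\delta<0$ and $Z$ is diagonalizable over $\mathbb R$, which forces $Z=0$. Then $b=c=0$, contradicting $\delta<0$. Hence $M\in\mathcal N_0$.

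Now take $(a,b,c)=(-2,0,1)$. Then

$$\big(X+tM(X)\big)\big(-M(X)-tX\big)=\begin{pmatrix}2-9t+2t^2&-2(1+t)\\-2t(1+t)&2-9t+2t^2\end{pmatrix}.$$

Its eigenvalues $2-9t+2t^2\pm2(1+t)\sqrt t$ are distinct and positive for $0<t\le1/9$, that is, for $0<\mu\le1/10$. The pair is aligned by Lemma 2.2. Both assertions now follow from Lemma 3.1. □

No scaling is used in this example, and the range of $\mu$ includes the starting value $10^{-2}$ of the experiments in [15].

### 6.2 Large defects without regularization

Formula (5.2) fails for $k=0$ by an arbitrarily large amount.

**Proposition 6.2.** *The class $\mathcal N_0$ contains a matrix of defect $n-1$ on the second-order cone of odd dimension $n\ge3$. It contains one of defect $l(l+1)/2$ on the real semidefinite cone of order $2l$.*

*Proof.* Every aligned pair satisfies

$$0\le\langle P(x)y,y\rangle\le\langle x,y\rangle^2, \tag{6.1}$$

since both quantities are $G$-invariant and $0\le\mathrm{Tr}(h^4)\le\mathrm{Tr}(h^2)^2$.

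Suppose that $U$ is a subspace and $S$ is a skew-adjoint map with $\langle P(x)Sx,Sx\rangle\ne0$ for all nonzero $x\in U$. Let $\Pi$ be the orthogonal projection onto $U$. For $\epsilon>0$, the map $M_\epsilon=S+(I-\Pi)-\epsilon\Pi$ has defect $\dim U$.

We claim that $M_\epsilon\in\mathcal N_0$ for small $\epsilon$. Otherwise, along a sequence $\epsilon\downarrow0$, there are unit vectors $x_\epsilon\to x$ such that $(x_\epsilon,-M_\epsilon x_\epsilon)$ is aligned. These vectors are violating, so $\|(I-\Pi)x_\epsilon\|^2<\epsilon$ and $x\in U$. Passing to the limit in (6.1) gives $\langle P(x)Sx,Sx\rangle=0$, a contradiction.

For the second-order cone, take $U=e^\perp$, and let $S$ be skew-adjoint and orthogonal on $U$, with $Se=0$. For nonzero $x\in U$ we have $x\circ Sx=0$, so $P(x)Sx$ is a negative multiple of $Sx\neq0$.

For the semidefinite cone, take $U=\{\operatorname{diag}(A,A):A=A^T\in\mathbb R^{l\times l}\}$ and $S\operatorname{diag}(A,A)=\operatorname{diag}(A,-A)$. Since $S(U)\perp U$, this extends to a skew-adjoint map, and $\langle P(x)Sx,Sx\rangle=2\operatorname{tr}A^4$. □

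Table 1 summarizes these two families.

**Table 1** Largest number of negative eigenvalues of $M+M^*$ compatible with nonsingularity under all scalings

| Cone | CHKS ($\mathcal N_0$) | Tikhonov ($\mathcal T_k$, $k\ge1$) | Function $\phi$ ($\mathcal N_1$) | Least $k$ for which $\mathcal N_k$ is the monotone class |
|---|---|---|---|---|
| Second-order, odd dimension $n\ge3$ | at least $n-1$ | 1 | 0 | 1 |
| Semidefinite, order $2l\ge4$ | at least $l(l+1)/2$ | 1 | 1 | $\lceil\log_2 2l\rceil$ |

## 7 Conclusions

We have determined when the Cartesian $P_0$-property is necessary for the regularized CHKS Newton matrices to be nonsingular under all scalings. It is necessary exactly on products of half-lines and second-order cones. In general, the largest defect that survives $k\ge1$ rounds of scaling and regularization is the number of irreducible factors of rank greater than $2^k$. Hence, on every symmetric cone, no weaker hypothesis on a linear mapping both guarantees nonsingular CHKS Newton matrices and is preserved by the two operations.

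These theorems concern nonsingularity at all points and under all scalings. They do not assert that a particular run of an algorithm meets a singular matrix. In rank at least three we have found the largest defect in $\mathcal N_1$, but an explicit membership test for this class remains to be found.
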